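# Age of Information: The Phantom Twin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that receives status updates sees its own age of information, but not the packets discarded on the way. We ask whether the law of the age process determines the source and the service time distribution. The source may be any stationary simple point process of finite positive rate, and the service times are i.i.d. and independent of it. We first consider LCFS with preemption and a service law of full support on $(0,\infty)$, such as a gamma law. We show that the age determines the source, and the service law below the largest interarrival time, unless the source is Poisson or Bernoulli on a grid (periodic sources included). In these cases at most one other source is possible. In particular, a Poisson source with gamma service and load different from one has exactly one indistinguishable twin, whose load lies on the other side of one. For LCFS without preemption there is no ambiguity, provided service times can be arbitrarily short. The result for preemption fails when the service time is deterministic.

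## I. Introduction

In a status update system, a source sends time-stamped packets to a monitor. Freshness is measured by the age $\Delta(t)=t-u(t)$, where $u(t)$ is the time stamp of the latest packet received [1]. Many schemes keep the age small by discarding packets, so the monitor sees only part of the traffic.

Kaul et al. in [2] study two such schemes, Last Come First Served (LCFS) with and without preemption, for a Poisson source and exponential service. Najm and Nasser in [3] replace the exponential law by a gamma law $\Gamma(k,\theta)$. With preemption and update rate $\lambda$, they obtain the average age

$$\Delta=\frac{(1+\lambda\theta)^k}{\lambda}.\tag{1}$$

Inoue et al. in [4] derive the stationary distribution of the age for general service times, and Kesidis et al. in [5] use Palm calculus to treat stationary inputs.

These works go from the system to the age. A lemma of [3] suggests going the other way. It states that the packets which survive preemption have service law $\Gamma(k,\theta/(1+\lambda\theta))$, so a slow server that is often preempted looks like a faster server of the same shape. Can the monitor tell the two apart by watching the whole age process? More generally, what does this process reveal when no model of the source is assumed?

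In this paper we answer the question for stationary sources and i.i.d. service times of full support on $(0,\infty)$:

- With preemption, the age determines the source unless the source is *memoryless*, meaning Poisson or Bernoulli on a grid. Outside these cases it also determines the service law below the largest interarrival time. No renewal, Markov or mixing assumption is needed.
- A memoryless source can be confused with at most one other source. In the model of [3], this happens exactly when $k\lambda\theta\ne1$.
- Without preemption, the age always determines both the source and the service law.

Identifiability of queues is a classical subject, surveyed in [6]. Kendall and Lewis in [7] and Ross in [8] study it for renewal input when every customer is served. Traces of our ambiguity are also known. For $k=1$, formula (1) is symmetric in the arrival and service rates [2]. The output rate $\lambda e^{-\lambda d}$ of a counter with extended dead time $d$ has a two-valued inverse [9]. The change of measure that produces our twin is the one that conditions a supercritical branching process on extinction [10].

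Our main contribution is the converse: among all stationary sources, only the memoryless ones are ambiguous. To our knowledge this is new even for renewal sources. The proof rests on a characterization by thinning, in the spirit of the Rao–Rubin theorem for the Poisson distribution [11]. Like Nehring's proof of Fichtner's splitting theorem [12], it ends with Mecke's equation.

Section II sets up the model. Sections III and IV treat the schemes with and without preemption. Section V turns to deterministic service, and Section VI works out a pair of twins.

## II. Preliminaries

### A. General definitions

A *source* $N$ is a stationary simple point process on $\mathbb R$, almost surely nonempty, with rate $\lambda\in(0,\infty)$. We view $N$ as a set. We write $N(I)$ for the number of its points in $I$, and $X(t)$ for the distance from $t\in N$ to the next point. Service times are i.i.d. with law $F$ on $(0,\infty)$ and independent of $N$, and $S$ denotes a generic one. The pair $(N,F)$ is a *link*, and its *load* is $\rho=\lambda\mathbb E(S)\in(0,\infty]$.

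*With preemption*, each arrival replaces the packet in service. The packet generated at $t$ is thus received if and only if its service time is smaller than $X(t)$. *Without preemption*, every service is completed, and a buffer of size one holds the newest waiting packet.

Observation begins at time 0, either with an empty queue and zero age, or in steady state when one exists. Services begun after time 0 have i.i.d. durations, independent of the source and of the initial state. The jumps of the age process reveal the generation and reception times of the received packets.

**Definition 1.** Two links, run under the same scheme and started in the same way, are *equivalent* if their age processes have the same law.

**Definition 2.** A *Bernoulli source* with slot $h>0$ and parameter $q\in(0,1]$ keeps each point of $V+h\mathbb Z$ independently with probability $q$, where $V$ is uniform on $[0,h)$. For $q=1$ it is periodic. A source is *memoryless* if it is Poisson or Bernoulli.

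The *$c$-thinning* of a source keeps each point independently with probability $c$.

### B. Seeing the source from a packet

Let $\mathbb P^0$ be the Palm law of $N$, under which the points are $\dots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$. We use the following standard facts [13], [14].

- **(P1)** For measurable $g\ge0$, we have $\mathbb E\sum_{t\in N}g(t,N-t)=\lambda\int\mathbb E^0g(t,N)\,dt$.
- **(P2)** $\mathbb P^0$ is invariant under moving the origin to $\tau_1$.
- **(P3)** $\mathbb P^0$ determines the law of $N$. The Palm law of the $c$-thinning is obtained by thinning all points except the origin.
- **(P4)** If $\mathbb E\sum_{x\in N}g(x,N\setminus\{x\})=\alpha\int\mathbb E\,g(x,N)\,dx$ for all measurable $g\ge0$, then $N$ is Poisson with rate $\alpha$. This is Mecke's characterization [14, Theorem 4.1].

We put
$$\bar G(s)=\mathbb P^0(\tau_1>s),\qquad \beta=\sup\{s:\bar G(s)>0\}\in(0,\infty].$$
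Thus $\beta$ is the largest interarrival time. With preemption, a service of length at least $\beta$ is never completed, so the age can determine $F$ on $(0,\beta)$ at best.

### C. The service time

**Definition 3.** $F$ has *full support* if it gives positive mass to every nonempty open subinterval of $(0,\infty)$.

The gamma law $\Gamma(k,\theta)$, with density $s^{k-1}e^{-s/\theta}/(\theta^k\Gamma(k))$, has full support for all $k,\theta>0$.

## III. Identifiability for LCFS with preemption

Let $\mathcal O$ be the stationary point process of pairs $(t,s)$ such that the packet generated at $t$ has service time $s$ and is received. The age process is a function of $\mathcal O$, and it reveals the part of $\mathcal O$ with $t>0$. By stationarity, two links are therefore equivalent if and only if their processes $\mathcal O$ have the same law. When the source is ergodic, so is $\mathcal O$, and a single infinite trajectory reveals this law.

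By (P1), the intensity measure of $\mathcal O$ is $dt\,\nu(ds)$, where

$$\nu(ds)=\lambda\bar G(s)F(ds).\tag{2}$$

In particular, equivalent links have the same $\nu$.

### A. Comparing two equivalent links

Packets with very short service times are almost never preempted, so they form a fair sample of the source. The first lemma exploits this.

**Lemma 1.** *Consider two equivalent links whose measure $\nu$ charges every open subinterval of $(0,b)$, where $0<b\le\infty$. They can be labelled $(N_1,F_1)$ and $(N_2,F_2)$ so that $N_2$ is distributed as the $c$-thinning of $N_1$, for some $c\in(0,1]$. If $c<1$ and $z=1-c$, then $N=N_1$ satisfies*

$$\mathbb E^0\big[z^{N(0,s]}H(N\setminus(0,s])\big]=K(s)\,\mathbb E^0\big[\mathbf 1\{\tau_1>s\}H(N)\big]\tag{3}$$

*for all $s\in[0,b)$ and all measurable $H\ge0$, where $K(s)=\mathbb E^0[z^{N(0,s]}]/\bar G(s)$.*

*Proof.* Take $\epsilon_n\downarrow0$ with $\epsilon_1<b$, and let $A_n=[\epsilon_n/2,\epsilon_n]$. By (2), both service laws charge $A_n$. After choosing the labels and passing to a subsequence, we have
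$$c_n=\frac{F_1(A_n)}{F_2(A_n)}\le1,\qquad c_n\to c\in[0,1].$$

Let $f:\mathbb R\to[0,1]$ be continuous with compact support, and put $\Pi_f=\prod_{t\in N\setminus\{0\}}(1-f(t))$. For a Borel set $B\subset(0,\infty)$, define

$$J_n=\mathbb E\sum_{(t,s)\in\mathcal O\cap([0,1]\times B)}\ \prod_{(v,\sigma)\in\mathcal O,\ v\ne t}\left(1-f(v-t)\frac{\mathbf 1\{\sigma\in A_n\}}{F_2(A_n)}\right).$$

Received packets with service time in $A_n$ are generated at least $\epsilon_n/2$ apart. For fixed $n$ the product is therefore bounded, and the sum is integrable. Since $J_n$ depends only on the law of $\mathcal O$, it is the same for both links.

We compute $J_n$ for link $i$ by conditioning on its source. The service times are independent, so the packet generated at $v$ contributes the factor
$$1-f(v-t)\,\frac{F_i\big(A_n\cap(0,X(v))\big)}{F_2(A_n)}\in[0,1].$$
This tends to $1-cf(v-t)$ for $i=1$, and to $1-f(v-t)$ for $i=2$. Dominated convergence, (P1) and (2) give

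$$\int_B\mathbb E_1^0[\Pi_{cf}\mid\tau_1>s]\,\nu(ds)=\lim_nJ_n=\int_B\mathbb E_2^0[\Pi_f\mid\tau_1>s]\,\nu(ds).$$

The integrands thus agree $\nu$-almost everywhere, hence on a dense subset of $(0,b)$. Both $\bar G_1$ and $\bar G_2$ are positive on $[0,b)$, so the integrands are right-continuous there. It follows that

$$\mathbb E_1^0[\Pi_{cf}\mid\tau_1>s]=\mathbb E_2^0[\Pi_f\mid\tau_1>s],\qquad 0\le s<b.\tag{4}$$

Take $s=0$. The right side is below 1 for some $f$, so $c>0$. The left side is the generating functional of the $c$-thinning of the points other than the origin. By (P3), $N_2$ is distributed as the $c$-thinning of $N_1$.

Now let $c<1$. The thinning relation gives
$$\mathbb E_2^0[\mathbf 1\{\tau_1>s\}\Pi_f]=\mathbb E_1^0\Big[z^{N(0,s]}\prod_{t\in N\setminus[0,s]}(1-cf(t))\Big],$$
and in particular $\bar G_2(s)=\mathbb E_1^0[z^{N(0,s]}]$. Substituting in (4), we obtain (3) for $H=\Pi_{cf}$.

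These functions $H$ include $\exp(-r\sum_{t\in N\setminus\{0\}}\varphi(t))$ for every continuous compactly supported $\varphi\ge0$ and all small $r>0$. Both sides of (3) are analytic in $r>0$, so they agree for all $r>0$. Laplace functionals determine finite measures on configurations, which gives (3) for every $H$. ∎

### B. Characterizing memoryless sources

Equation (3) says that an interval left empty after thinning carries the same information about the rest of the source as an interval that was empty from the start. We first turn this into a rule for deleting one point.

**Lemma 2.** *Suppose a source satisfies (3) for some $z\in(0,1)$ and all $s\in[0,\beta)$. Then there is a measure $\mu$ on $(0,\beta)$, finite on $(0,r]$ for each $r<\beta$, such that for all measurable $g\ge0$,*

$$\mathbb E^0\big[\mathbf 1\{\tau_1<\beta\}\,g(\tau_1,N\setminus\{\tau_1\})\big]=\mathbb E^0\int_{(0,\tau_1)}g(x,N)\,\mu(dx).\tag{5}$$

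*Proof.* On $[0,\beta)$, the function $K$ is a ratio of positive, monotone, right-continuous functions. It is therefore right-continuous and locally of bounded variation, and $K(0)=1$.

We first show that $s$ in (3) may depend on the past $\pi=N\cap(-\infty,0]$. We can multiply $H$ by any nonnegative function of $\pi$. Hence, for almost every $\pi$, equation (3) holds under the regular conditional law given $\pi$, simultaneously for all rational $s\in[0,\beta)$ and all $H=\prod_{t\in N,\,t>0}(1-f(t))$ with $f$ in a countable determining family. For such $H$, both sides are right-continuous in $s$. The conditional identity thus holds for all $s\in[0,\beta)$, and then for all $H$. Consequently (3) remains true when $s$ is a measurable function of $\pi$, with $K(s)$ placed inside the expectation.

Now fix $s<\beta$ and separate the event $\{\tau_1>s\}$ on the left side of (3):
$$(K(s)-1)\,\mathbb E^0[\mathbf 1\{\tau_1>s\}H(N)]=z\,\mathbb E^0\big[\mathbf 1\{\tau_1\le s\}\,z^{N(\tau_1,s]}H(N\setminus(0,s])\big].$$
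On the right, move the origin to $\tau_1$ using (P2). The length $s-\tau_1$ becomes a function of the past, so the extended form of (3) applies. Moving the origin back, we get

$$(K(s)-1)\,\mathbb E^0[\mathbf 1\{\tau_1>s\}H(N)]=z\,\mathbb E^0\big[\mathbf 1\{\tau_1\le s<\tau_2\}K(s-\tau_1)H(N\setminus\{\tau_1\})\big].\tag{6}$$

Fix $r<\beta$ and an event $A\subset\{\tau_1>r\}$. Define a measure on $(0,r]$ by
$$m_A(dx)=\mathbb P^0(\tau_1\in dx,\ N\setminus\{\tau_1\}\in A).$$
Since $N\setminus\{\tau_1\}\in A$ implies $\tau_2>r$, taking $H=\mathbf 1_A$ in (6) gives

$$z\int_{(0,s]}K(s-x)\,m_A(dx)=(K(s)-1)\,\mathbb P^0(A),\qquad0\le s\le r.\tag{7}$$

This equation has at most one solution among finite signed measures. Indeed, the difference $m$ of two solutions satisfies $m+m*dK=0$ on $(0,r]$, where $dK$ is the Stieltjes measure of $K$ on $(0,r]$. In the norm $\|m\|=\int_{(0,r]}e^{-\gamma x}|m|(dx)$, this gives $\|m\|\le\|m\|\,\|dK\|$. For large $\gamma$ we have $\|dK\|<1$, so $m=0$.

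Let $\mu$ be $m_{\{\tau_1>r\}}/\bar G(r)$ on $(0,r]$. By uniqueness, these definitions are consistent as $r$ varies, and $m_A=\mathbb P^0(A)\,\mu$ for every $A\subset\{\tau_1>r\}$. So the law of $(\tau_1,N\setminus\{\tau_1\})$ coincides with $\mu\otimes\mathbb P^0$ on each set $(0,r]\times\{\tau_1>r\}$. The union of these sets over rational $r<\beta$ is $\{(x,\omega):0<x<\min(\tau_1(\omega),\beta)\}$, and (5) follows. ∎

**Lemma 3.** *A source that satisfies the conclusion of Lemma 2 is memoryless.*

*Proof.* We distinguish two cases.

*1) Bounded interarrival times.* Let $\beta<\infty$. By (5), any $\mathbb P^0$-almost sure property of $N$ also holds for $N\setminus\{\tau_1\}$, almost surely on $\{\tau_1<\beta\}$. Applying this to the property $\tau_1\le\beta$, we see that $\tau_1<\beta$ implies $\tau_2\le\beta$, and hence $\tau_2-\tau_1<\beta$. By (P2), the implication
$$|\tau_{-1}|<\beta\ \Longrightarrow\ \tau_n<\beta$$
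holds almost surely for $n=1$. If it holds for $n$, then applying it to $N\setminus\{\tau_1\}$ gives it for $n+1$. Since $\tau_n\to\infty$, we must have $\mathbb P^0(|\tau_{-1}|<\beta)=0$. All interarrival times equal $\beta$, and the source is periodic.

*2) Unbounded interarrival times.* Let $\beta=\infty$. Then $\mu\ne0$ by (5). We compute the law of $(\tau_1,\tau_2)$ by deleting these two points in both orders. Deleting $\tau_1$ first, two applications of (5) give
$$\mathbb E^0g(\tau_1,\tau_2)=\iint_{x<w}g(x,w)\,\bar G(w)\,\mu(dx)\mu(dw).$$
To delete $\tau_2$ first, we apply (5) with the origin at $\tau_1$, as (P2) allows. Deleting $\tau_1$ afterwards, we get
$$\mathbb E^0g(\tau_1,\tau_2)=\mathbb E^0\!\int_{(0,\tau_2-\tau_1)}\!g(\tau_1,\tau_1+v)\,\mu(dv)=\iint g(x,x+v)\,\bar G(x+v)\,\mu(dx)\mu(dv).$$

Choose $g(x,w)=\mathbf 1\{x\in B,\ w\le x+y\}/\bar G(w)$ with $B$ a bounded Borel set, and put $M(y)=\mu((0,y])$. Comparing the two expressions for rational $y$ and using right-continuity, we find a set $D$ of full $\mu$-measure such that

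$$M(x+y)=M(x)+M(y),\qquad x\in D,\ y\ge0.\tag{8}$$

Also, every point of $N$ is the successor of exactly one point. Hence (P1) and (5) give

$$\mathbb E\sum_{x\in N}g(x,N\setminus\{x\})=\mathbb E\sum_{t\in N}\int_{(0,X(t))}g(t+y,N)\,\mu(dy).\tag{9}$$

Let $h$ be the infimum of the support of $\mu$.

Suppose $h=0$, and take $x_n\in D$ with $x_n\downarrow0$. By (8),
$$\lfloor y/x_n\rfloor M(x_n)\le M(y)\le(\lfloor y/x_n\rfloor+1)M(x_n).$$
Since $M(x_n)\to0$, we get $M(y)=\alpha y$ for some $\alpha>0$. The right side of (9) is then $\alpha\int\mathbb E\,g(x,N)\,dx$, and $N$ is Poisson by (P4).

Suppose $h>0$. By (8), $\mu((x,x+h))=0$ for each $x\in D$, so the points of $D\cap\operatorname{supp}\mu$ are at least $h$ apart. This set is dense in the support and hence equals it. Thus $h$ is an atom that belongs to $D$, and (8) gives $\mu=\alpha\sum_{j\ge1}\delta_{jh}$ with $\alpha>0$.

By (5) and (P2), all interarrival times are then multiples of $h$. So $N\subset V+h\mathbb Z$, where $V$ is uniform on $[0,h)$ by stationarity. Deleting a point does not change $V$. Put $\eta_j=\mathbf 1\{V+jh\in N\}$, and let $\Phi\ge0$ be a function of $V$ and $(\eta_i)_{i\ne j}$. With $g=\mathbf 1\{x=V+jh\}\Phi$, equation (9) reads
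$$\mathbb E[\eta_j\Phi]=\alpha\,\mathbb E[(1-\eta_j)\Phi].$$
Each $\eta_j$ is therefore independent of $V$ and of the other indicators jointly, and has mean $\alpha/(1+\alpha)$. The source is Bernoulli. ∎

### C. Identifying the link

The three lemmas combine into our main result.

**Proposition 1.** *Under LCFS with preemption, let $(N,F)$ be a link whose service law has full support. Let $(N',F')$ be any equivalent link.*

1. *If $N$ is not memoryless, then $N'$ has the law of $N$, and $F'=F$ on $(0,\beta)$. In particular, $F'=F$ when the interarrival times are unbounded.*
2. *If $N$ is Poisson, so is $N'$. If $N$ is Bernoulli with slot $h$, so is $N'$.*

*Proof.* By (2), Lemma 1 applies with $b=\beta$. If $c=1$, the two sources have the same law, and (2) gives $F'=F$ on $(0,\beta)$.

Let $c<1$. We claim that $b$ is the largest interarrival time of $N_1$. This is clear if $N=N_1$. If $N=N_2$, then $N$ is a proper thinning, so its interarrival times are unbounded and $b=\infty$. By (2), those of $N_1$ are then unbounded too.

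Lemmas 2 and 3 now show that $N_1$ is memoryless. Its thinning $N_2$ is memoryless of the same type, with the same slot in the Bernoulli case. Both statements follow. ∎

### D. Finding the twin

It remains to compare memoryless sources of the same type.

**Lemma 4.** *Two links with Poisson sources, or with Bernoulli sources of the same slot, are equivalent if and only if they have the same $\nu$.*

*Proof.* Only sufficiency needs proof. Packets $(t_1,s_1),\dots,(t_n,s_n)$ are all received exactly when the intervals $[t_i,t_i+s_i]$ are disjoint and contain no further arrival. For a Poisson source, the $n$th factorial moment measure of $\mathcal O$ is therefore
$$\mathbf 1\{\text{the intervals are disjoint}\}\prod_{i=1}^n dt_i\,\nu(ds_i),\qquad\nu(ds)=\lambda e^{-\lambda s}F(ds).$$
For a Bernoulli source the same formula holds given $V$, with $dt$ replaced by $h$ times the counting measure of the grid, and
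$$\nu(ds)=\frac qh(1-q)^{\lfloor s/h\rfloor}F(ds),$$
where $0^0=1$. In both cases, the number of packets in a bounded time interval has all exponential moments. The factorial moment measures thus determine the generating functional of $\mathcal O$. ∎

**Proposition 2.** *Under LCFS with preemption, consider a Poisson source of rate $\lambda$ and a service law $F$ of full support. The equivalent links are exactly those with a Poisson source of rate $\lambda'>0$ and a service law $F'$ such that*

$$\lambda\,\mathbb E\big(e^{(\lambda'-\lambda)S}\big)=\lambda',\qquad F'(ds)=\frac{\lambda}{\lambda'}e^{(\lambda'-\lambda)s}F(ds).\tag{10}$$

*Besides the link itself there is at most one, which we call its twin. The twin exists if $\rho>1$ and does not exist if $\rho=1$. Of two twins, one has load below 1 and the other has load above 1.*

*If $F=\Gamma(k,\theta)$, the twin exists if and only if $k\lambda\theta\ne1$. Its service law is $\Gamma(k,\theta')$, where*

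$$\lambda'+\frac1{\theta'}=\lambda+\frac1\theta,\qquad\frac{\lambda'}{\theta'^{\,k}}=\frac{\lambda}{\theta^k}.\tag{11}$$

*Proof.* Proposition 1 and Lemma 4 give the formula for $F'$. The first equation in (10) says that $F'$ has total mass one.

The function $\psi(x)=\lambda\mathbb E(e^{(x-\lambda)S})-x$ is strictly convex where it is finite, so it has at most two roots. It is continuous on $[0,\lambda]$, with $\psi(0)>0$ and $\psi(\lambda)=0$. At a root, its left derivative is the load of the corresponding link minus one. If $\rho>1$, then $\psi$ is negative just below $\lambda$, and there is a root in $(0,\lambda)$. Whenever there are two roots, the left derivative is negative at the smaller and positive at the larger. This proves the claims about loads.

For the gamma law, put $a=\lambda+1/\theta$. The equation $\psi(x)=0$ becomes
$$x(a-x)^k=\lambda(a-\lambda)^k,\qquad0<x<a.$$
The left side vanishes at both ends, increases up to $x=a/(k+1)$ and then decreases. A second root thus exists unless $\lambda=a/(k+1)$, which is the condition $k\lambda\theta=1$. By (10), $F'=\Gamma(k,\theta')$ with $1/\theta'=a-\lambda'$, and (11) follows. ∎

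For $k=1$, equation (11) exchanges the arrival and service rates.

**Proposition 3.** *Under LCFS with preemption, if $N$ is Bernoulli and $F$ has full support, then at most one other source law occurs among the equivalent links.*

*Proof.* By Proposition 1, the other source is Bernoulli with the same slot and some parameter $q'$. If $q<1$, then $\nu$ has unbounded support, so $q'<1$. Equating the two expressions for $\nu$ and requiring $F'$ to have mass one gives
$$q\,\mathbb E\left[\left(\frac{1-q}{1-q'}\right)^{\lfloor S/h\rfloor}\right]=q'.$$
The left side is strictly convex in $q'$ where it is finite, so there is at most one root besides $q$. If $q=1$ and $q'<1$, the same comparison forces $q'=F((0,h))$, with $F'$ the law of $S$ given $S<h$. ∎

## IV. Identifiability for LCFS without preemption

Without preemption, a packet is never discarded because of its own service time. This removes the ambiguity.

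**Proposition 4.** *Under LCFS without preemption, suppose that $F((0,\epsilon))>0$ for every $\epsilon>0$. Then every link equivalent to $(N,F)$ has the same source law and the same service law. If $F$ has full support, then moreover no link with preemption has an age process with the same law.*

*Proof.* Let $(t_j,t_j')$, $j\ge0$, be the generation and reception times of the packets received after time 0.

*1) Recovering the service law.* For $j\ge1$, the service time of packet $j$ is $\sigma_j=t_j'-\max(t_j,t'_{j-1})$, which can be read from the age. These variables are i.i.d. with law $F$ and independent of $(N,t_0')$. So $F$ is determined.

*2) Recovering the source.* Let $x_1<x_2<\cdots$ be the points of $N$ after $t_0'$. Fix $n$ and condition on the observable event $\{\sigma_1,\dots,\sigma_{n+1}<\epsilon\}$. This event has positive probability, and conditioning on it does not change the law of $(N,t'_0)$.

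If $\epsilon$ is smaller than $x_1-t_0',\ x_2-x_1,\dots,x_n-x_{n-1}$, then each of $x_1,\dots,x_n$ finds the server idle. They are then the first $n$ observed time stamps exceeding $t_0'$. The probability of this condition tends to 1 as $\epsilon\downarrow0$. Hence the law of the age determines the joint law of $t_0'$ and $N\cap(t_0',\infty)$.

For two equivalent links, the laws of the sources on $(L,\infty)$ thus differ by at most $2\mathbb P(t_0'>L)$ in total variation. By stationarity this distance does not depend on $L$, so it is zero.

*3) Recovering the scheme.* If $F$ has full support, then with positive probability a packet arrives during the service of packet 1, so that $t_2\le t_1'$. This never happens with preemption. ∎

## V. Identifiability for deterministic service time

In [3], deterministic service is reached by letting $k\to\infty$ with $k\theta$ fixed. Proposition 1 holds for every finite $k$, but it does not survive this limit.

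**Proposition 5.** *Under LCFS with preemption, suppose that $S\ge d$ almost surely for some $d>0$, and that $\mathbb P^0(\tau_1<d)>0$. Then there are equivalent links with the same service law and arbitrarily large rates.*

*Proof.* Insert $m$ equally spaced packets in every interarrival interval shorter than $d$. The new source is stationary, with rate $\lambda(1+m\,\mathbb P^0(\tau_1<d))$. The inserted packets are never received. The packet that opens such an interval was not received before the insertion either, and no other packet is affected. So $\mathcal O$ is unchanged. ∎

## VI. Numerical example

Table I shows a pair of twins with $k=2$. Both satisfy $\lambda+1/\theta=7$ and $\lambda/\theta^2=36$. The entries are exact. They follow from (1) and from the success probability $(1+\lambda\theta)^{-k}$.

**Table I.** Two links with preemption whose age processes have the same law.

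| | Link A | Link B |
|---|---|---|
| Update rate $\lambda$ | $1$ | $4$ |
| Service law | $\Gamma(2,1/6)$ | $\Gamma(2,1/3)$ |
| Load | $1/3$ | $8/3$ |
| Fraction of packets discarded | $13/49$ | $40/49$ |
| Average age | $49/36$ | $49/36$ |
| Age-optimal rate | $6$ | $3$ |
| Average age after multiplying $\lambda$ by 6 | $2/3$ | $27/8$ |

The source of link A should speed up, and the source of link B should slow down. A sixfold increase in rate roughly halves the age on A and more than doubles it on B. Yet no test based on time stamps and reception times can distinguish the two links, however long it runs. By Proposition 1, this cannot happen with gamma service and a non-memoryless source whose interarrival times are unbounded.

## VII. Conclusion

We asked what the age process reveals about a link with a stationary source. With preemption and a service law of full support, only memoryless sources can be mistaken for another source, and there is at most one alternative. With a Poisson source and gamma service, every overloaded link has an underloaded twin of the same shape, and conversely. Without preemption, the age identifies the link whenever service times can be arbitrarily short. These results concern the exact law of the age process. We leave open how long a monitor must observe in order to identify a source that is close to Poisson.
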